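# Iterated Quantile Regression for GARCH Models: Global Convergence without an Initial Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid estimator of GARCH conditional quantiles fits the volatility by Gaussian quasi-maximum likelihood and then runs one linear quantile regression. This paper asks what happens when that regression is repeated on its own lagged fitted values. With suitable fixed weights the step is a global contraction for every order $(p,q)$, so the likelihood stage can be dropped. From arbitrary starting values, $O(\log n)$ linear quantile regressions estimate the conditional quantiles at rate $n^{-1/2}$. The bound needs only a fractional moment. It is uniform over boundary and unidentified parameters, and over quantile levels, including the level at which the conditional quantile changes sign. Under identification, the iterates have a normal limit that does not depend on the start. One further regression then gives a forecast whose asymptotic mean squared error is strictly smaller than that of the hybrid estimator. By contrast, feeding back the estimated coefficients is linearly unstable at the persistence typical of daily returns.

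## 1 Introduction

The models of Engle (1982) and Bollerslev (1986) are the standard description of volatility in financial returns, and their conditional quantiles serve as Value-at-Risk forecasts. For $p,q\ge1$, the GARCH$(p,q)$ model is

$$
x_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\alpha_{00}+\sum_{i=1}^q\alpha_{0i}x_{t-i}^2+\sum_{j=1}^p\beta_{0j}h_{t-j}, \tag{1.1}
$$

where $\{\eta_t\}$ is independent and identically distributed (i.i.d.). Fitting it by quantile regression, as in Engle and Manganelli (2004) and Lee and Noh (2013), means minimizing a function that is neither smooth nor convex. The theory describes the global minimizer, which a numerical search need not find.

Zheng, Zhu, Li and Xiao (2018) removed much of this difficulty with the transformation $T(x)=x^2\operatorname{sgn}(x)$. Put $y_t=T(x_t)$ and $b_\tau=T(Q_{\tau,\eta})$, where $Q_{\tau,\eta}$ is the $\tau$th quantile of $\eta_t$. Given the past $\mathcal F_{t-1}$, the $\tau$th quantile of $y_t$ is

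$$
m_t=Q_\tau(y_t\mid\mathcal F_{t-1})=b_\tau h_t,
$$

which is linear in $z_t=(1,x_{t-1}^2,\dots,x_{t-q}^2,h_{t-1},\dots,h_{t-p})'$. Their hybrid estimator obtains $\{h_t\}$ from the Gaussian quasi-maximum likelihood estimator (QMLE), and then runs a weighted linear quantile regression.

The first stage is still a non-convex problem. Its theory requires $E\eta_t^4<\infty$ and an identified interior parameter. Wang et al. (2022) weakened the moment condition for first-order models by using a generalized QMLE. Zhu et al. (2023) needed only a fractional moment for a self-weighted quantile regression. Both papers analyze the global solution of a non-convex problem at an identified interior parameter. For the linear GARCH model, Xiao and Koenker (2009) started instead from a long ARCH regression, whose order must grow with the sample size.

The second stage of the hybrid estimator takes an estimate of $h_t$ and returns an estimate of a multiple of $h_t$. Its output can therefore serve as its input. *If the second stage is repeated, does the first stage matter at all?* We show that it does not, provided the fitted values are what is fed back.

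(a) From arbitrary starting values, the iteration reaches accuracy $n^{-1/2}$ at a geometric rate. No logarithmic factor is lost and no identification condition is needed.

(b) Under identification, the iterates are asymptotically normal. One more regression gives an estimator that strictly improves on the hybrid estimator.

(c) If the coefficients are fed back into (1.1), the linearized iteration is unstable for every GARCH$(1,1)$ model with $\beta_{01}\ge0.8$.

To our knowledge, (a) is the first uniform root-$n$ guarantee for a GARCH quantile estimator computed by convex optimization alone.

Regression on lagged fitted values is an old idea. Spliid (1983) used it for ARMA models, where it need not converge (Hannan and McDougall, 1988); see also Dias and Kapetanios (2018). Xiao and Koenker (2009) tried an iteration on the coefficients in their simulations. The closest work is that of Bühlmann and McNeil (2002), who iterated nonparametric least squares fits of the volatility under a contraction condition. Deng, Shen and Chan (2026) developed that scheme with neural networks.

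For least squares, the contraction comes from the triangle inequality in $L^2$. The excess check loss is not a norm, and our data may have no mean. We use instead a convexity inequality that comes from the scale structure of (1.1). A two-norm argument then keeps the estimation error at the parametric level, although the $k$th iterate depends on $k(p+q+1)$ estimated coefficients.

Section 2 presents the procedure and its global convergence. Section 3 derives the limiting distributions and compares them with the hybrid estimator. Section 4 treats coefficient feedback, and Section 5 concludes. The proofs are in the appendix. We write $d=p+q+1$ and $\rho_\tau(x)=x\{\tau-I(x<0)\}$, and $\mathcal F_t$ is generated by $\{\eta_s:s\le t\}$. The distribution function of $\varepsilon_t=T(\eta_t)$ is $F$, and $\psi_t=\tau-I(\varepsilon_t<b_\tau)$.

## 2 The Iterated Conditional Quantile Estimation Procedure

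Let $\theta_0=(\alpha_{00},\dots,\alpha_{0q},\beta_{01},\dots,\beta_{0p})'$. Multiplying the recursion in (1.1) by $b_\tau$ gives $m_t=\gamma_0'w_t$, where

$$
\gamma_0=(b_\tau\alpha_{00},\dots,b_\tau\alpha_{0q},\beta_{01},\dots,\beta_{0p})',\qquad
w_t=(1,x_{t-1}^2,\dots,x_{t-q}^2,m_{t-1},\dots,m_{t-p})'.
$$

Fix $\bar a>0$, $\rho_0\in(0,1)$ and $\lambda\in(\rho_0^{1/p},1)$. Define

$$
\mathcal G=\Big\{\gamma=(a_0,\dots,a_q,\beta_1,\dots,\beta_p)':\ |a_i|\le\bar a,\ \beta_j\ge0,\ \sum_j\beta_j\le\rho_0\Big\},
$$

$$
\sigma_t=1+\sum_{j=1}^\infty\lambda^jx_{t-j}^2,\qquad \tilde\sigma_t=1+\sum_{j=1}^{t-1}\lambda^jx_{t-j}^2 .
$$

Empty sums are zero. The data are $x_1,\dots,x_n$, and in the following steps the unobserved $x_t$ with $t\le0$ are replaced by zero.

* *Step I1 (Start).* Choose any numbers $g_1^{(0)},\dots,g_n^{(0)}$, which may depend on the whole sample. Put $g_t^{(0)}=0$ for $t\le0$.

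* *Step I2 (Repeated quantile regression).* For $k=1,2,\dots$, let $w_t^{(k-1)}=(1,x_{t-1}^2,\dots,x_{t-q}^2,g_{t-1}^{(k-1)},\dots,g_{t-p}^{(k-1)})'$. Compute
$$
\hat\gamma^{(k)}\in\operatorname*{argmin}_{\gamma\in\mathcal G}\sum_{t=1}^n\frac1{\tilde\sigma_t}\rho_\tau\big(y_t-\gamma'w_t^{(k-1)}\big), \tag{2.1}
$$
and set $g_t^{(k)}=\hat\gamma^{(k)\prime}w_t^{(k-1)}$ for all $t\le n+1$.

* *Step I3 (Back-transformation).* Put $\hat Q_\tau^{(k)}(x_t\mid\mathcal F_{t-1})=T^{-1}(g_t^{(k)})$.

Problem (2.1) is a linear program. Neither $b_\tau$ nor its sign has to be known. The regression differs from that of Zheng et al. (2018) in two ways: the coefficients are bounded, and the weights come from a fixed persistent GARCH$(1,1)$ filter. These are self-weights in the sense of Ling (2005). They satisfy, for all integers $t$ and $j\ge0$,

$$
\tilde\sigma_{t-j}\le\lambda^{-j}\tilde\sigma_t,\qquad \sigma_{t-j}\le\lambda^{-j}\sigma_t. \tag{2.2}
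$$

To see why the iteration should converge, let

$$
\Phi(u)=\int_0^u\{F(b_\tau+v)-\tau\}\,dv .
$$

This function is convex, nonnegative and 1-Lipschitz, with $\Phi(0)=0$. Given $\mathcal F_{t-1}$, the forecast $m_t+u$ has excess check loss $h_t\Phi(u/h_t)$. By (1.1), the numbers $\beta_{0j}h_{t-j}/h_t$ are nonnegative and sum to less than one. Jensen's inequality therefore gives, for all real $u_1,\dots,u_p$,

$$
h_t\,\Phi\Big(\frac{\sum_j\beta_{0j}u_j}{h_t}\Big)\le\sum_{j=1}^p\beta_{0j}\,h_{t-j}\,\Phi\Big(\frac{u_j}{h_{t-j}}\Big). \tag{2.3}
$$

Take $u_j$ to be the error of the current fit at time $t-j$. The left side is then the excess loss of the candidate $\gamma_0$ in the next regression. Thus, when $Ex_t^2<\infty$, an unweighted population step multiplies the excess risk of any stationary, integrable forecast by at most $\sum_j\beta_{0j}<1$. By (2.2), the weights preserve this contraction, and they remove the need for moments.

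**Assumption 1.** The distribution function of $\eta_t$ is continuous, and $\mathcal T\subset(0,1)$ is a compact interval, possibly a single point. On an open interval containing $\{Q_{\tau,\eta}:\tau\in\mathcal T\}$, $\eta_t$ has a density bounded away from zero.

**Assumption 2.** Every $\theta_0$ in the set $\Theta_*$ satisfies $\alpha_{00}\ge\underline\alpha>0$, $0\le\alpha_{0i}\le\bar\alpha$ for $0\le i\le q$, $\beta_{0j}\ge0$ and $\sum_j\beta_{0j}\le\rho_0$, where $\bar\alpha\sup_{\mathcal T}|b_\tau|\le\bar a$. The process $\{x_t\}$ is a strictly stationary causal solution of (1.1), and $\sup_{\Theta_*}E|x_t|^{2\delta_0}<\infty$ for some $\delta_0\in(0,1]$.

The innovations need not be centered or normalized. For a single $\theta_0$, the moment condition holds whenever the top Lyapunov exponent is negative and $\eta_t$ has some fractional moment (Berkes, Horváth and Kokoszka, 2003, Lemma 2.3). The set $\Theta_*$ may contain zero coefficients, over-specified orders and i.i.d. sequences, together with parameters arbitrarily close to these.

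The size of the start is measured by $A_n=\max_{1\le t\le n}|g_t^{(0)}|/\tilde\sigma_t$. The zero start has $A_n=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $\nu\in(0,1)$, depending only on $(p,\rho_0,\lambda)$, with the following property. For each $\delta>0$ there are $M$ and $n_0$ such that, for all $n\ge n_0$, $\theta_0\in\Theta_*$ and $\tau\in\mathcal T$, with probability at least $1-\delta$,*

$$
\big|\hat Q^{(k)}_\tau(x_t\mid\mathcal F_{t-1})-Q_\tau(x_t\mid\mathcal F_{t-1})\big|
\le M\tilde\sigma_t\big\{n^{-1/2}+(1+A_n)\nu^k+\nu^t\big\}.
$$

*This holds simultaneously for all starting values, all choices of minimizers in (2.1), all $k\ge1$ and all $1\le t\le n+1$.*

The three terms are the sampling error, the memory of the start, and the effect of the unobserved past. Since $\tilde\sigma_{n+1}$ is uniformly tight, $O(\log n)$ regressions from the zero start give a forecast with error $O_p(n^{-1/2})$, uniformly over $\Theta_*\times\mathcal T$. Further iterations do not spoil this bound.

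The set $\mathcal T$ may contain the level at which $Q_{\tau,\eta}=0$. At that level the density of $\varepsilon_t$ is unbounded, and the conditional quantile carries no information about the $\beta_{0j}$.

## 3 Asymptotic Distribution and Efficiency

We now fix $\theta_0$ and $\tau$, and impose the usual identification conditions.

**Assumption 3.** (i) All components of $\theta_0$ are positive, and $\gamma_0$ is interior to $\mathcal G$. (ii) The polynomials $\sum_{i=1}^q\alpha_{0i}z^i$ and $1-\sum_{j=1}^p\beta_{0j}z^j$ are coprime. (iii) $b_\tau\ne0$, and $F$ has a derivative $f(b_\tau)>0$ at $b_\tau$.

For $\gamma\in\mathcal G$, let $m_t(\gamma)$ be the stationary solution of

$$
m_t(\gamma)=a_0+\sum_{i=1}^qa_ix_{t-i}^2+\sum_{j=1}^p\beta_jm_{t-j}(\gamma).
$$

Let $\tilde m_t(\gamma)$ be the same function of the past with $x_s$ replaced by zero for $s\le0$. Put $\dot m_t=\partial m_t(\gamma_0)/\partial\gamma$ and

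$$
G=E\Big(\frac{w_t\dot m_t'}{\sigma_th_t}\Big),\qquad W=E\Big(\frac{w_tw_t'}{\sigma_t^2}\Big),\qquad J_\tau=E\Big(\frac{\dot m_t\dot m_t'}{h_t^2}\Big).
$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $A_n=O_p(1)$, and let $k_n\ge2\log n/\log(1/\nu)$. Then $G$ is nonsingular and*

$$
\sup_{k\ge k_n}\Big\|\sqrt n(\hat\gamma^{(k)}-\gamma_0)-\frac{G^{-1}}{f(b_\tau)\sqrt n}\sum_{t=1}^n\psi_t\frac{w_t}{\sigma_t}\Big\|=o_p(1).
$$

*In particular, $\sqrt n(\hat\gamma^{(k_n)}-\gamma_0)\to_dN\big(0,\tau(1-\tau)f^{-2}(b_\tau)\,G^{-1}W(G^{-1})'\big)$.*

The limit contains no trace of the start, and hence no fourth moment of $\eta_t$. It does depend on $\lambda$. This dependence is removed by a one-step correction of the classical kind (Bickel, 1975), which is again a linear quantile regression.

* *Step I4 (Final regression).* With $\tilde\gamma=\hat\gamma^{(k_n)}$, compute
$$
\hat\gamma^E\in\operatorname*{argmin}_{\gamma\in\mathbb R^d}\sum_{t=1}^n\frac1{|\tilde m_t(\tilde\gamma)|}\,
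\rho_\tau\Big(y_t-\tilde m_t(\tilde\gamma)-(\gamma-\tilde\gamma)'\frac{\partial\tilde m_t(\tilde\gamma)}{\partial\gamma}\Big). \tag{3.1}
$$
Forecast $Q_\tau(x_{n+1}\mid\mathcal F_n)$ by $T^{-1}\{\tilde m_{n+1}(\hat\gamma^E)\}$.

**Theorem 3.** *Under the conditions of Theorem 2, Step I4 is well defined with probability tending to one, and*

$$
\sqrt n(\hat\gamma^E-\gamma_0)=\frac{J_\tau^{-1}}{f(b_\tau)\sqrt n}\sum_{t=1}^n\psi_t\frac{\dot m_t}{h_t}+o_p(1)
\to_dN\Big(0,\frac{\tau(1-\tau)}{f^2(b_\tau)}J_\tau^{-1}\Big).
$$

This covariance matrix is the efficiency bound of Komunjer and Vuong (2010) for models that specify only the $\tau$th conditional quantile. The hybrid estimator also uses the conditional variance, so that bound does not decide the comparison between the two. We make the comparison directly.

Put $\dot h_t=\partial h_t(\theta_0)/\partial\theta=z_t+\sum_j\beta_{0j}\dot h_{t-j}$. Following Zheng et al. (2018), define

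$$
J=E\Big(\frac{\dot h_t\dot h_t'}{h_t^2}\Big),\qquad\Omega_i=E\Big(\frac{z_tz_t'}{h_t^i}\Big),\qquad H_i=E\Big(\frac{z_t\dot h_t'}{h_t^i}\Big),\qquad\Gamma_i=H_i-\Omega_i .
$$

Their Theorem 1 assumes an identified interior parameter, $E\eta_t^2=1$, $E\eta_t^4<\infty$, and that $\varepsilon_t$ has a positive density with bounded derivative near $b_\tau$. Under these conditions, Francq and Zakoïan (2004) show that the QMLE satisfies

$$
\sqrt n(\tilde\theta_n-\theta_0)=\frac{J^{-1}}{\sqrt n}\sum_{t=1}^n(\eta_t^2-1)\frac{\dot h_t}{h_t}+o_p(1).
$$

For the hybrid coefficient estimator and forecast, Zheng et al. (2018, Theorem 1, its proof, and Corollary 2) obtain

$$
\sqrt n(\hat\theta_{\tau n}-b_\tau\theta_0)=\frac{\Omega_2^{-1}}{f(b_\tau)\sqrt n}\sum_{t=1}^n\psi_t\frac{z_t}{h_t}-b_\tau\Omega_2^{-1}\Gamma_2\sqrt n(\tilde\theta_n-\theta_0)+o_p(1), \tag{3.2}
$$

$$
\hat Q_\tau(y_{n+1}\mid\mathcal F_n)-m_{n+1}=b_\tau(\dot h_{n+1}-z_{n+1})'(\tilde\theta_n-\theta_0)+z_{n+1}'(\hat\theta_{\tau n}-b_\tau\theta_0)+o_p(n^{-1/2}). \tag{3.3}
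$$

For a forecast $\hat Q$ of $Q=Q_\tau(x_{n+1}\mid\mathcal F_n)$, let $\mathcal R$ be the second moment of the limit law of $\sqrt n(\hat Q/Q-1)$. Write $\mathcal R^E$ for Step I4 and $\mathcal R^H$ for the hybrid estimator.

**Corollary 1.** *Under the conditions of Theorem 2,*

$$
\mathcal R^E=\frac{(p+q+1)\,\tau(1-\tau)}{4b_\tau^2f^2(b_\tau)} .
$$

*If the conditions for (3.2) and (3.3) also hold, then*

$$
\mathcal R^H-\mathcal R^E=\frac{\operatorname{var}(\eta_t^2)}4\operatorname{tr}\big(I-J^{-1}H_2'\Omega_2^{-1}H_2\big)>0 .
$$

The excess is the part of the QMLE error that a single regression on $z_t$ cannot remove. It is the same at every quantile level.

## 4 Feeding Back the Coefficients

Another way to iterate is to convert $\hat\theta_{\tau n}$ into GARCH parameters, recompute the volatilities from (1.1), and regress again. Suppose that $b_\tau$ is known, so that the update is $\hat\theta_{\tau n}/b_\tau$. By (3.2), a round multiplies the parameter error by $-\Omega_2^{-1}\Gamma_2$ to first order. For the unweighted regression, the corresponding matrix is $-\Omega_1^{-1}\Gamma_1$.

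**Proposition 1.** *Let Assumptions 1–3 hold, and put $\beta=\sum_j\beta_{0j}$.*

*(i) If $p=q=1$, the spectral radius of $\Omega_2^{-1}\Gamma_2$ exceeds $(2\beta-1)/\{3(1-\beta)\}$. In particular, it exceeds one when $\beta\ge4/5$.*

*(ii) If $Ex_t^2<\infty$, then $\beta/(1-\beta)$ is an eigenvalue of $\Omega_1^{-1}\Gamma_1$ for every order $(p,q)$.*

The S&P 500 fit in Zheng et al. (2018) has $\beta=0.858$. At that value the two spectral radii exceed $1.68$ and $6$. Thus a regression step can reduce the error in the fitted values while it amplifies the error in the coefficients. This is why Step I2 passes on the fitted values only.

## 5 Conclusion and Discussion

The regression stage of the hybrid estimator, once its weights are fixed and its coefficients bounded, is an estimation method in its own right. Repeating it removes the dependence on the start and attains the parametric rate without identification. A final regression then improves strictly on the hybrid forecast.

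The results have three limits. First, they require known bounds $\bar a$ and $\rho_0$, and the guaranteed rate $\nu$ tends to one with $\rho_0$. Second, Theorem 2 places all late iterates within $o_p(n^{-1/2})$ of each other, but does not assert that they converge for a fixed sample. Third, we have not proved global convergence when the weights are updated to $1/|g_t^{(k-1)}|$ in each round. Finite-sample performance also remains to be studied.

Inequality (2.3) uses only the nonnegativity of the terms in the volatility recursion and the common law of the innovations. It therefore also holds for asymmetric and power GARCH models, and for multivariate models with nonnegative volatility spillovers whose innovations share one marginal law. In the multivariate case it suggests estimating one equation at a time.

## Appendix: Technical Details

We first rewrite the iteration in a space of ARCH$(\infty)$ coefficients and prove two lemmas. Write $b=b_\tau$, $f=f(b_\tau)$ and $\ell=\lceil\log^2n\rceil$. Until the end of the proof of Theorem 1, Assumptions 1 and 2 are in force, and constants and probability bounds are uniform over $\Theta_*\times\mathcal T$. Constants $C$ never depend on $n$, $k$, $t$ or the start.

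Put $r=(\rho_0^{1/p}+\lambda)/2$ and $\kappa=\rho_0r^{-p}<1$. Let $\mathcal B$ be the Banach space of sequences $e=(c_0,c_1,\dots)$ with norm $\|e\|=\sum_{j\ge0}r^{-j}|c_j|$. For finite vectors and matrices, $\|\cdot\|$ is the Euclidean norm. Each $e\in\mathcal B$ defines two processes,

$$
e_t=c_0+\sum_{j=1}^\infty c_jx_{t-j}^2,\qquad\tilde e_t=c_0+\sum_{j=1}^{t-1}c_jx_{t-j}^2,
$$

which satisfy $|e_t|\le\|e\|\sigma_t$ and $|\tilde e_t|\le\|e\|\tilde\sigma_t$. Let $\zeta=\sum_{j\ge0}\lambda^jx_{-j}^2$. Then $E\zeta^{\delta_0}\le C$ and, for $t\ge1$,

$$
\sigma_t-\tilde\sigma_t=\lambda^t\zeta,\qquad|e_t-\tilde e_t|\le\|e\|\lambda^t\zeta. \tag{A.1}
$$

The operator $L(c_0,c_1,\dots)=(c_0,0,c_1,\dots)$ lags both processes by one period. For $\gamma\in\mathcal G$, put $a_\gamma=(a_0,\dots,a_q,0,\dots)$ and $B_\gamma=\sum_j\beta_jL^j$, so that $\|B_\gamma\|\le\kappa$. Write $B_0=B_{\gamma_0}$ and $\hat B_k=B_{\hat\gamma^{(k)}}$.

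The process $m_t(\gamma)$ corresponds to $m(\gamma)=(I-B_\gamma)^{-1}a_\gamma$. Likewise $h_t$, $m_t$ and the components of $w_t$ correspond to elements $h$, $m$ and $w$ of uniformly bounded norm. Let $V=\{u'w:u\in\mathbb R^d\}$, and define

$$
S_\gamma e=a_\gamma+B_\gamma(m+e)-m=B_\gamma e+(\gamma-\gamma_0)'w,\qquad e^{(0)}=-m,\qquad e^{(k)}=S_{\hat\gamma^{(k)}}e^{(k-1)}. \tag{A.2}
$$

Put $K=2\bar a(q+1)r^{-q}/(1-\kappa)$. The maps $g\mapsto a_\gamma+B_\gamma g$ preserve the ball of radius $K/2$, which contains $m$. Hence every $e^{(k)}$ and every $S_\gamma e^{(k)}$ has norm at most $K$. Induction on $k$, using (2.2), shows that for $\gamma\in\mathcal G$ and $t\le n+1$,

$$
\big|\gamma'w_t^{(k-1)}-\tilde m_t-\tilde e_t\big|\le A_n\kappa^k\tilde\sigma_t,\qquad\text{where } e=S_\gamma e^{(k-1)}. \tag{A.3}
$$

Define

$$
\mathcal L_n(e)=\frac1n\sum_{t=1}^n\frac{\rho_\tau(y_t-\tilde m_t-\tilde e_t)-\rho_\tau(y_t-\tilde m_t)}{\tilde\sigma_t},\qquad
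Z_n(e)=\frac1{\sqrt n}\sum_{t=1}^n\frac{\psi_t\tilde e_t}{\tilde\sigma_t},
$$

$$
R_n(e)=\frac1n\sum_{t=1}^n\frac{h_t}{\tilde\sigma_t}\Phi\Big(\frac{\tilde e_t}{h_t}\Big),\qquad
N_n(e)=\frac1n\sum_{t=1}^n\frac{|\tilde e_t|}{\tilde\sigma_t}.
$$

Since $\rho_\tau$ is 1-Lipschitz, (2.1) and (A.3) give

$$
\mathcal L_n(e^{(k)})\le\mathcal L_n(S_\gamma e^{(k-1)})+2A_n\kappa^k\qquad\text{for all }\gamma\in\mathcal G. \tag{A.4}
$$

From (2.2) and (2.3), bounding each term with $t-j\le0$ by $\|e\|$, we get

$$
R_n(B_0e)\le\kappa R_n(e)+p\|e\|/n,\qquad N_n(B_\gamma e)\le\kappa N_n(e)+p\|e\|/n. \tag{A.5}
$$

**Lemma A.1.** *(i) There is a random variable $\Xi_n$ with $E\Xi_n\le C$ such that $|Z_n(e)|\le\Xi_n\|e\|$ for all $e\in\mathcal B$.*

*(ii) With probability tending to one, for all $e$ with $\|e\|\le K$,*

$$
\big|\mathcal L_n(e)+n^{-1/2}Z_n(e)-R_n(e)\big|\le n^{-1/4}R_n(e)+n^{-2/3}\|e\|+n^{-3/2}.
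$$

*Proof.* (i) Put $X_{t0}=1/\tilde\sigma_t$ and $X_{tj}=\lambda^jx_{t-j}^2I(j<t)/\tilde\sigma_t$ for $j\ge1$. These variables are $\mathcal F_{t-1}$-measurable and lie in $[0,1]$. Take

$$
\Xi_n=\sum_{j\ge0}(r/\lambda)^j\Big|n^{-1/2}\sum_{t=1}^n\psi_tX_{tj}\Big|.
$$

Each normalized martingale has second moment at most one, so $E\Xi_n\le C$.

(ii) Replacing $\tilde m_t$ by $m_t$ changes the $t$th summand of $\mathcal L_n(e)$ by at most $2\min(\|e\|,K\lambda^t\zeta)$. It thus changes $\mathcal L_n(e)$ by at most $2\ell\|e\|/n+C\lambda^\ell\zeta$. After this replacement, the identity

$$
\rho_\tau(x-v)-\rho_\tau(x)=-v\{\tau-I(x<0)\}+\int_0^v\{I(x\le s)-I(x\le0)\}\,ds,\qquad x\neq0, \tag{A.6}
$$

of Knight (1998) turns $\mathcal L_n(e)$ into $-n^{-1/2}Z_n(e)+n^{-1}\sum_tD_t(e)$. Here $0\le D_t(e)\le\|e\|$ and $\sum_tE\{D_t(e)\mid\mathcal F_{t-1}\}=nR_n(e)$.

Fix $e\ne0$ and put $X_t=D_t(e)/\|e\|$. For $|u|\le1$ we have $\exp(uX_t)\le1+(u+u^2)X_t$. Therefore

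$$
\exp\Big\{u\sum_{t\le j}X_t-(u+u^2)\sum_{t\le j}E(X_t\mid\mathcal F_{t-1})\Big\}
$$

is a supermartingale in $j$. Take $u=\pm n^{-1/4}$. By Markov's inequality, outside an event of probability $2\exp(-n^{1/20})$,

$$
\Big|\frac1n\sum_tD_t(e)-R_n(e)\Big|\le n^{-1/4}R_n(e)+n^{-7/10}\|e\|. \tag{A.7}
$$

Given $e$ with $\|e\|\le K$, form $e^*$ by deleting the coefficients with $j>\ell$ and rounding each remaining $r^{-j}c_j$ toward zero to a multiple of $n^{-3}$. Then $\|e^*\|\le\|e\|$, and $|\tilde e_t-\tilde e_t^*|/\tilde\sigma_t\le n^{-3}+K(r/\lambda)^\ell\le n^{-2}$ for large $n$. So $D_t$ and $R_n$ change by at most $n^{-2}$. There are $\exp\{O(\log^3n)\}$ possible values of $e^*$, and a union bound in (A.7) completes the proof. ∎

For $u>0$ let $\varphi(u)=u^2/\sqrt{|b|+u}$, and put $\varphi(0)=0$. This function is increasing and convex, and $\varphi(cu)\ge c^2\varphi(u)$ for $0\le c\le1$. Hence $\varphi^{-1}$ is concave and subadditive, and

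$$
\varphi^{-1}(c^2y)\le c\,\varphi^{-1}(y)\quad(0\le c\le1),\qquad\varphi^{-1}(y)\le(2|b|)^{1/4}y^{1/2}+2^{1/3}y^{2/3}. \tag{A.8}
$$

The second bound follows by treating $u\le|b|$ and $u>|b|$ separately.

**Lemma A.2.** *For each $\delta>0$ there is $C_\delta\ge1$ such that, for large $n$, the following hold with probability at least $1-\delta$:*

*(i) $\varphi\{N_n(e)\}\le C_\delta R_n(e)$ whenever $\|e\|\le K$;*

*(ii) $\|v\|\le C_\delta N_n(v)$ for all $v\in V$.*

*Proof.* (i) The derivative of $T^{-1}$ at $y\ne0$ is $1/(2\sqrt{|y|})$, so

$$
|T^{-1}(b+v)-T^{-1}(b)|\ge\frac{|v|}{2\sqrt{|b|+|v|}}.
$$

By Assumption 1, there are thus $c,u_0>0$ with $\Phi(u)\ge c\varphi(|u|)$ for $|u|\le u_0$.

By (A.1), $h_t/\tilde\sigma_t\le\|h\|(1+\zeta)$ for all $t\ge1$. With probability at least $1-\delta/2$, this is bounded by a constant $C_1\ge\max(1,K/u_0)$. The map $a\mapsto a\Phi(u/a)$ is nonincreasing on $(0,\infty)$. Hence

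$$
\frac{h_t}{\tilde\sigma_t}\Phi\Big(\frac{\tilde e_t}{h_t}\Big)\ge C_1\Phi\Big(\frac{\tilde e_t}{C_1\tilde\sigma_t}\Big)\ge\frac c{C_1}\varphi\Big(\frac{|\tilde e_t|}{\tilde\sigma_t}\Big).
$$

Average over $t$ and apply Jensen's inequality.

(ii) Since $(I-B_0)L^jm=L^ja_{\gamma_0}$, the element $v^\circ=(I-B_0)v$ has no coefficients beyond lag $p+q$. Moreover $\|v\|\le\|v^\circ\|/(1-\kappa)$, and (A.5) gives $N_n(v^\circ)\le2N_n(v)+p\|v\|/n$. It suffices to prove $\|v^\circ\|\le CN_n(v^\circ)$.

For $t>p+q$, let $U_t=(1,x_{t-1}^2,\dots,x_{t-p-q}^2)'/\tilde\sigma_t$, which is a bounded vector. If $c^\circ\in\mathbb R^d$ collects the coefficients of $v^\circ$, then $\|v^\circ\|N_n(v^\circ)\ge n^{-1}\sum_t(U_t'c^\circ)^2$. We therefore need a lower bound on the smallest eigenvalue of $n^{-1}\sum_tU_tU_t'$.

Put $s=t-p-q$ and $Y_s=(\tilde\sigma_s,x_{s-1}^2,\dots,x_{s-q}^2,h_{s-1},\dots,h_{s-p})$. Running the recursions forward shows that $U_t$ is a bounded continuous function of $\theta_0$, $Y_s$ and $\eta_s^2,\dots,\eta_{t-1}^2$. Hence $E(U_tU_t'\mid\mathcal F_{s-1})=\Psi(\theta_0,Y_s)$ for a continuous function $\Psi$. This function is defined for all $Y\in[1,\infty)\times[0,\infty)^{p+q}$ and for all parameters in the compact set given by the coefficient bounds in Assumption 2.

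The matrix $\Psi$ is everywhere positive definite. Otherwise $c'U_t=0$ almost surely for some $c\ne0$. If $j\ge1$ is the least positive index with $c_j\ne0$, then $\eta_{t-j}^2$ is a function of earlier innovations, which is impossible. If there is no such index, then $c_0=0$ as well. By compactness, $\Psi\ge\mu_MI$ on $\{\|Y\|\le M\}$, for some $\mu_M>0$.

The $Y_s$ are uniformly tight. By Markov's inequality we can choose $M$ so that, with probability at least $1-\delta/4$, at most $n/2$ of them have norm above $M$. Finally, the matrices $U_tU_t'-\Psi(\theta_0,Y_{t-p-q})$ are bounded, centered and uncorrelated at distances of at least $p+q$. Their average is uniformly $O_p(n^{-1/2})$, and the eigenvalue bound follows. ∎

**Proof of Theorem 1.** Work on the event where the conclusions of Lemmas A.1 and A.2 hold and $\Xi_n+\zeta\le C$. With constants depending on $\delta$, this event has probability at least $1-\delta$ for large $n$. It does not involve the start, and the rest of the proof is deterministic. We couple a weak and a strong measure of the error, in the manner of a Doeblin–Fortet inequality. Put

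$$
R_k=R_n(e^{(k)}),\qquad\varrho_k=\varphi^{-1}(R_k),\qquad s_k=\|e^{(k)}\|,\qquad\Delta_n=\sqrt{|b|/n}+1/n .
$$

Fix $\sqrt\kappa<\kappa_1<\kappa_2<1$, depending only on $\kappa$.

Take $\gamma=\gamma_0$ in (A.4), noting that $S_{\gamma_0}=B_0$. Lemma A.1 and (A.5) give, for large $n$,

$$
R_k\le\kappa_1^2R_{k-1}+Cn^{-1/2}(s_k+s_{k-1}+n^{-1})+4A_n\kappa^k .
$$

By (A.8) and Young's inequality, for each $\iota\in(0,1)$ there is $C_\iota$ such that $\varphi^{-1}(Cn^{-1/2}x)\le\iota x+C_\iota\Delta_n$ for all $x\ge0$. Subadditivity of $\varphi^{-1}$ now yields

$$
\varrho_k\le\kappa_1\varrho_{k-1}+\iota(s_k+s_{k-1})+C_\iota\Delta_n+C(1+A_n)\kappa_1^k. \tag{A.9}
$$

By (A.2), $v_k=e^{(k)}-\hat B_ke^{(k-1)}$ belongs to $V$. Lemma A.2 and (A.5) give

$$
\|v_k\|\le C\{N_n(e^{(k)})+N_n(e^{(k-1)})+n^{-1}\}\le C(\varrho_k+\varrho_{k-1}+\Delta_n).
$$

Therefore

$$
s_k\le\kappa s_{k-1}+C(\varrho_k+\varrho_{k-1}+\Delta_n). \tag{A.10}
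$$

Let $\Delta_{nk}=\Delta_n+(1+A_n)\kappa_2^k$, so that $\Delta_{n0}\ge1$ and $\Delta_{n,k-1}\le\Delta_{nk}/\kappa_2$. Since $s_k,R_k\le K$, the suprema $\bar s=\sup_{k\ge0}s_k/\Delta_{nk}$ and $\bar\varrho=\sup_{k\ge0}\varrho_k/\Delta_{nk}$ are finite. From (A.10), $\bar s\le C_2(1+\bar\varrho)$, where $C_2$ does not depend on $\iota$. From (A.9),

$$
\bar\varrho\le(\kappa_1/\kappa_2)\bar\varrho+(2\iota/\kappa_2)\bar s+C_\iota .
$$

Choosing $\iota$ with $\kappa_1+2\iota C_2<\kappa_2$, we obtain

$$
s_k+\varrho_k\le C\{\Delta_n+(1+A_n)\kappa_2^k\}\qquad\text{for all }k\ge0. \tag{A.11}
$$

By (A.1) and (A.3), it follows that

$$
|g_t^{(k)}-m_t|\le C\tilde\sigma_t\sqrt{|b|/n}+C\tilde\sigma_t\{n^{-1}+(1+A_n)\kappa_2^k+\lambda^t\}. \tag{A.12}
$$

The inequality $|T(x)-T(x')|\ge|x-x'|(|x|+|x'|)/2$ implies

$$
|T^{-1}(v+u)-T^{-1}(v)|\le\min\big\{2|u|/\sqrt{|v|},\ \sqrt{2|u|}\big\}.
$$

Split $g_t^{(k)}-m_t$ into two increments bounded by the two terms of (A.12). The first increment vanishes if $b=0$. Otherwise apply the first bound to it, with $|v|=|m_t|\ge|b|\underline\alpha$. Apply the second bound to the second increment. The theorem follows with $\nu=\max(\kappa_2,\lambda)^{1/2}$. ∎

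**Proof of Theorem 2.** We first record two injectivity facts. The least-index argument in Lemma A.2 shows that $e_t=0$ almost surely only if $e=0$. Also, $u'w=0$ only if $u=0$. Indeed, writing $u=(u_0,\dots,u_{p+q})'$, the equation $u'w=0$ implies

$$
\Big(\sum_{i=1}^qu_iz^i\Big)\Big(1-\sum_{j=1}^p\beta_{0j}z^j\Big)+b\Big(\sum_{j=1}^pu_{q+j}z^j\Big)\Big(\sum_{i=1}^q\alpha_{0i}z^i\Big)=0 .
$$

By coprimality, the polynomial $1-\sum_j\beta_{0j}z^j$, of degree $p$, divides $\sum_ju_{q+j}z^j$. The latter vanishes at zero, so it is identically zero. Then $u=0$.

Since all components of $\theta_0$ are positive, $\|\tilde w_t\|\le\|w_t\|\le Ch_t$. Put

$$
\langle e,e^*\rangle=E\Big(\frac{e_te_t^*}{\sigma_th_t}\Big),\qquad\Omega=\langle w,w'\rangle,\qquad\Pi e=w'\Omega^{-1}\langle w,e\rangle .
$$

The matrix $\Omega$ is positive definite and $\|\langle w,e\rangle\|\le C\|e\|$. So $\Pi$ is a bounded projection of $\mathcal B$ onto $V$.

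*Linearization.* Let $k_0=\lceil\log n/\log(1/\nu)\rceil$, so that $\kappa_2^{k_0}\le n^{-2}$, and put $\bar e_k=\sqrt n\,e^{(k)}$. By (A.11), (A.5) and $b\ne0$,

$$
\sup_{k\ge k_0}\big\{\|\bar e_k\|+nR_n(B_0e^{(k)})\big\}=O_p(1). \tag{A.13}
$$

Write $\Phi'(v)=fv+v\chi(v)$, with $\chi(0)=0$. The function $\omega(x)=\sup_{|v|\le x}\{|\Phi'(v)|+|\chi(v)|\}$ is bounded and tends to zero as $x\to0$. By dominated convergence, for each fixed $C$,

$$
\omega_n=\frac1n\sum_{t=1}^n\omega(C\sigma_t/\sqrt n)=o_p(1).
$$

Fix $M$, and suppose that $\|\bar e_{k-1}\|\le M$ and $\|u\|\le M$. Put $\gamma=\gamma_0+u/\sqrt n$, $e=B_0\bar e_{k-1}$ and $v=u'w$. By (A.2), $S_\gamma e^{(k-1)}$ differs from $(e+v)/\sqrt n$ by an element of norm $O(n^{-1})$. Dropping that element changes $nR_n$ by $O(\omega_n)$. Since $\tilde v_t/h_t$ is bounded,

$$
\begin{aligned}
n\Big\{R_n\Big(\frac{e+v}{\sqrt n}\Big)-R_n\Big(\frac e{\sqrt n}\Big)\Big\}
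&=\sum_{t=1}^n\frac{\tilde v_t}{\sqrt n\,\tilde\sigma_t}\int_0^1\Phi'\Big(\frac{\tilde e_t+x\tilde v_t}{\sqrt n\,h_t}\Big)dx\\
&=\frac fn\sum_{t=1}^n\frac{\tilde v_t(\tilde e_t+\tilde v_t/2)}{\tilde\sigma_th_t}+O(\omega_n).
\end{aligned}
$$

The averages $n^{-1}\sum_tX_{tj}\tilde w_t/h_t$ are bounded uniformly in $j$. By (A.1) and the ergodic theorem, each converges almost surely to its stationary mean. Summing with weights $(r/\lambda)^j$ shows that $n^{-1}\sum_t\tilde w_t\tilde e_t/(\tilde\sigma_th_t)\to\langle w,e\rangle$ uniformly on bounded subsets of $\mathcal B$.

Together with (A.13), this gives $R_n(S_\gamma e^{(k-1)})=O_p(n^{-1})$. The remainders in Lemma A.1(ii) are therefore $o_p(n^{-1})$ at both $S_\gamma e^{(k-1)}$ and $B_0e^{(k-1)}$. Hence, uniformly in $k>k_0$ and in $u$ on bounded sets,

$$
n\{\mathcal L_n(S_\gamma e^{(k-1)})-\mathcal L_n(B_0e^{(k-1)})\}=-u'\{Z_n(w)-f\langle w,B_0\bar e_{k-1}\rangle\}+\frac f2u'\Omega u+o_p(1).
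$$

The quadratic on the right is minimized at $u_k^*=\Omega^{-1}\{Z_n(w)/f-\langle w,B_0\bar e_{k-1}\rangle\}$. The vector $\hat u_k=\sqrt n(\hat\gamma^{(k)}-\gamma_0)$ satisfies

$$
\hat u_k'w=\bar e_k-\hat B_k\bar e_{k-1}. \tag{A.14}
$$

Thus $u_k^*$ and $\hat u_k$ are both $O_p(1)$ uniformly in $k>k_0$. Because $\gamma_0$ is interior, we may use $\gamma_0+u_k^*/\sqrt n$ in (A.4). As $nA_n\kappa^{k_0}=o_p(1)$, this gives $\sup_{k>k_0}\|\hat u_k-u_k^*\|=o_p(1)$. Consequently, uniformly in $k>k_0$ and in the norm of $\mathcal B$,

$$
\bar e_k=\mathcal A\bar e_{k-1}+\xi_n+o_p(1),\qquad\mathcal A=(I-\Pi)B_0,\qquad\xi_n=w'\Omega^{-1}Z_n(w)/f. \tag{A.15}
$$

*Stability.* We show that $\mathcal A$ has spectral radius less than one on the complexification of $\mathcal B$. Put $|e|_*^2=E\{|e_t|^2/(\sigma_th_t)\}$, which may be infinite. Inequality (2.3) also holds with $|u|^2$ in place of $\Phi(u)$. With (2.2) and stationarity, it gives $|B_0e|_*^2\le\kappa|e|_*^2$.

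Let $|\mu|\ge1$. The operator $\mu-\mathcal A$ is a finite-rank perturbation of the invertible operator $\mu-B_0$, so it is invertible if it is injective. Suppose that $\mathcal Ae=\mu e$. Then

$$
e=-\sum_{j\ge0}\mu^{-j-1}B_0^jv,\qquad v=\Pi B_0e\in V .
$$

Since $|v|_*<\infty$, Minkowski's inequality gives $|e|_*<\infty$. On elements of finite $|\cdot|_*$-norm, $\Pi$ is an orthogonal projection. Hence $|e|_*\le|\mathcal Ae|_*\le\sqrt\kappa\,|e|_*$, and $e=0$. The spectrum is compact, so the claim follows. In particular, $\sum_j\|\mathcal A^j\|<\infty$.

*The limit.* Since $k_n-k_0\to\infty$, iterating (A.15) gives $\bar e_k=\bar e_\infty+o_p(1)$ uniformly in $k\ge k_n-1$, where $\bar e_\infty=(I-\mathcal A)^{-1}\xi_n$. The element $(I-B_0)\bar e_\infty=\xi_n-\Pi B_0\bar e_\infty$ lies in $V$; write it as $u_\infty'w$. By (A.14), $\hat u_k=u_\infty+o_p(1)$ uniformly in $k\ge k_n$.

Now $\dot m=(I-B_0)^{-1}w$, so $\bar e_\infty=u_\infty'\dot m$. Also $\Pi\bar e_\infty=\xi_n$, which reads $Gu_\infty=Z_n(w)/f$.

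If $Gu=0$, then $e=u'\dot m$ satisfies $\Pi e=0$ and $\mathcal Ae=(I-\Pi)(e-u'w)=e$. So $e=0$ and $u=0$, which shows that $G$ is nonsingular. Finally, (A.1) gives $Z_n(w)=n^{-1/2}\sum_t\psi_tw_t/\sigma_t+o_p(1)$. The martingale central limit theorem completes the proof. ∎

**Proof of Theorem 3.** We first construct an envelope. For small $\iota>0$, let $\mathcal N\subset\mathcal G$ consist of those $\gamma$ for which every ratio $\gamma_i/\gamma_{0i}$ lies between $\exp(-\iota)$ and $\exp(\iota)$. On $\mathcal N$, the element $m(\gamma)$ and its first two derivatives are bounded in $\mathcal B$. All coefficients $c_j(\gamma)$ of $m(\gamma)$ have the sign of $b$, and $|c_0(\gamma)|$ is bounded away from zero. In particular, the weights in (3.1) are finite when $\tilde\gamma\in\mathcal N$.

For $j\ge1$, $|c_j(\gamma)|$ is a polynomial of degree at most $j$ in the $|\gamma_i|$, with nonnegative coefficients. Hence

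$$
\exp(-\iota j)\le c_j(\gamma)/c_j(\gamma_0)\le\exp(\iota j),\qquad\|\partial^ic_j(\gamma)\|\le Cj^i|c_j(\gamma)|,\quad i=1,2 .
$$

Let $j_t$ be the least integer $N\ge1$ with $\sum_{j>N}r^jx_{t-j}^2\le1$. Markov's inequality gives $\Pr(j_t>N)\le Cr^{\delta_0N}$. Splitting the series at $j_t$ shows that, on $\mathcal N$,

$$
\frac{h_t}{|m_t(\gamma)|}+\frac{\|\partial m_t(\gamma)\|+\|\partial^2m_t(\gamma)\|}{h_t}\le\Lambda_t:=Cj_t^2\exp(\iota j_t).
$$

Choose $\iota$ so small that $E\Lambda_t^6<\infty$. Then $J_\tau$ is finite. It is positive definite by the injectivity facts above.

By Theorem 2, we may work on the event $\sqrt n\|\tilde\gamma-\gamma_0\|\le M$. Fix $u$, and consider the criterion (3.1) at $\gamma_0+u/\sqrt n$ minus its value at $\gamma_0$. The function $\tilde m_t(\cdot)$ can be replaced by $m_t(\cdot)$ at a cost of $o_p(1)$. Indeed, each term with $t\le\ell$ is at most $Ct/\sqrt n$ in absolute value before the replacement, and at most $C\Lambda_t^2/\sqrt n$ after it. By (A.1), the remaining terms change in total by at most

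$$
C\lambda^\ell\zeta\sum_{t\le n}(|y_t|+\sigma_t)=O_p(\lambda^\ell n^{1/\delta_0})=o_p(1).
$$

By (A.6), the resulting difference equals

$$
-\frac{u'}{\sqrt n}\sum_{t=1}^n\psi_t\frac{\partial m_t(\tilde\gamma)}{|m_t(\tilde\gamma)|}+\sum_{t=1}^n\frac{h_t}{|m_t(\tilde\gamma)|}\big[I_t\{\xi_t(u)\}-I_t\{\xi_t(0)\}\big], \tag{A.16}
$$

where $I_t(x)=\int_0^x\{I(\varepsilon_t\le b+s)-I(\varepsilon_t\le b)\}\,ds\ge0$ and

$$
\xi_t(u)=\big\{m_t(\tilde\gamma)-m_t+(\gamma_0+u/\sqrt n-\tilde\gamma)'\partial m_t(\tilde\gamma)\big\}/h_t .
$$

Consider the first sum. The derivative of $\psi_t\,\partial m_t(\gamma)/|m_t(\gamma)|$ is continuous in $\gamma$, has mean zero, and is bounded by $C\Lambda_t^4$. By the uniform ergodic theorem, its sample average tends to zero uniformly on $\mathcal N$. The mean value theorem thus allows us to replace $\tilde\gamma$ by $\gamma_0$.

In the second sum, the weights differ from $1/|b|$ by at most $Mn^{-1/2}\max_{t\le n}\Lambda_t^3=o_p(1)$. Put $\xi_t^0=u'\dot m_t/(\sqrt n\,h_t)$. Taylor's theorem gives $|\xi_t(u)-\xi_t^0|\le C\Lambda_t/n$, so

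$$
\sum_t\big|I_t\{\xi_t(u)\}-I_t(\xi_t^0)\big|\le\frac Cn\sum_t\Lambda_t\,I\big(|\varepsilon_t-b|\le C\Lambda_t/\sqrt n\big)=o_p(1).
$$

This covers $u=0$ as well. The conditional means of the $I_t(\xi_t^0)$ sum to $\sum_t\Phi(\xi_t^0)=fu'J_\tau u/2+o_p(1)$. Their second moments sum to at most $CnE|\xi_t^0|^3\to0$. Hence (A.16) equals

$$
\frac1{|b|}\Big\{-\frac{u'}{\sqrt n}\sum_{t=1}^n\psi_t\frac{\dot m_t}{h_t}+\frac f2u'J_\tau u\Big\}+o_p(1).
$$

We finish with the convexity lemma of Hjort and Pollard (1993). It states that if convex random functions equal $-u'U_n+u'Au/2+o_p(1)$ at each fixed $u$, with $U_n=O_p(1)$ and $A$ positive definite, then their minimizers equal $A^{-1}U_n+o_p(1)$. The martingale central limit theorem gives the normal limit. ∎

**Proof of Corollary 1.** By the delta method, the relative error on the $x$-scale is asymptotically half of that on the $y$-scale. For Step I4, $\sqrt n$ times the latter is

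$$
\frac{\dot m_{n+1}'}{b\,h_{n+1}}\sqrt n(\hat\gamma^E-\gamma_0)+o_p(1).
$$

For the hybrid estimator, put $\pi_t=(\dot h_t-H_2'\Omega_2^{-1}z_t)/h_t$. By (3.2) and (3.3), the corresponding quantity is

$$
\frac{z_{n+1}'\Omega_2^{-1}}{bf\,h_{n+1}}\cdot\frac1{\sqrt n}\sum_{t=1}^n\psi_t\frac{z_t}{h_t}+\pi_{n+1}'\sqrt n(\tilde\theta_n-\theta_0)+o_p(1).
$$

The normalized martingale sums change by $o_p(1)$ when their last $\lfloor\sqrt n\rfloor$ terms are deleted. The square-integrable vectors dated $n+1$ differ by $o_p(1)$ from their conditional expectations given the last $\lfloor\sqrt n\rfloor$ innovations. The two groups are therefore independent in the limit.

We have $E(\pi_tz_t'/h_t)=0$, so the cross term in the second moment vanishes. Also $E(\pi_t\pi_t')=J-H_2'\Omega_2^{-1}H_2$, and the QMLE has asymptotic covariance $\operatorname{var}(\eta_t^2)J^{-1}$. Both formulas follow.

The trace is $E(\pi_t'J^{-1}\pi_t)$, which vanishes only if every component of $\dot h$ lies in $V$. The $\beta_1$-component is $(I-B_0)^{-1}Lh$. If it lay in $V$, then $Lh$ would have finitely many nonzero coefficients, as shown in the proof of Lemma A.2(ii). But all coefficients of $h$ are positive under Assumption 3. ∎

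**Proof of Proposition 1.** (i) We have $\dot h_t=z_t+\beta\dot h_{t-1}$ and $\beta h_{t-1}<h_t$. For $u\ne0$, stationarity gives

$$
u'Ju=u'\Omega_2u+2u'\Gamma_2u+E\Big(\frac{\beta u'\dot h_{t-1}}{h_t}\Big)^2<u'\Omega_2u+2u'\Gamma_2u+u'Ju .
$$

Thus $u'\Gamma_2u>-u'\Omega_2u/2$. Since $\theta_0'z_t=h_t$, we have $\theta_0'\Omega_2\theta_0=1$ and

$$
\theta_0'\Gamma_2\theta_0=\sum_{j\ge1}\beta^jE\Big(\frac{h_{t-j}}{h_t}\Big)\ge\frac\beta{1-\beta}.
$$

The last step uses Jensen's inequality and $E\log(h_{t-j}/h_t)=0$. Extend $u_1=\theta_0$ to a basis $u_1,u_2,u_3$ that is orthonormal with respect to $\Omega_2$. Then

$$
\operatorname{tr}(\Omega_2^{-1}\Gamma_2)=\sum_{i=1}^3u_i'\Gamma_2u_i>\frac\beta{1-\beta}-1 .
$$

The spectral radius is at least one third of the trace.

(ii) Stationarity gives $E\dot h_t=Ez_t/(1-\beta)$. Hence $\theta_0'\Omega_1=Ez_t'$ and $\theta_0'\Gamma_1=\{\beta/(1-\beta)\}Ez_t'$. So $Ez_t'$ is a left eigenvector of $\Omega_1^{-1}\Gamma_1$ with eigenvalue $\beta/(1-\beta)$. ∎

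## References

Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli* 9, 201–227.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* 70, 428–434.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31, 307–327.

Bühlmann, P. and McNeil, A. J. (2002). An algorithm for nonparametric GARCH modelling. *Comput. Statist. Data Anal.* 40, 665–683.

Deng, R., Shen, G. and Chan, N. H. (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.

Dias, G. F. and Kapetanios, G. (2018). Estimation and forecasting in vector autoregressive moving average models for rich datasets. *J. Econometrics* 202, 75–91.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 987–1007.

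Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. *J. Bus. Econom. Statist.* 22, 367–381.

Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10, 605–637.

Hannan, E. J. and McDougall, A. J. (1988). Regression procedures for ARMA estimation. *J. Amer. Statist. Assoc.* 83, 490–498.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Komunjer, I. and Vuong, Q. (2010). Semiparametric efficiency bound in time-series models for conditional quantiles. *Econometric Theory* 26, 383–405.

Lee, S. and Noh, J. (2013). Quantile regression estimator for GARCH models. *Scand. J. Statist.* 40, 2–20.

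Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *J. R. Statist. Soc. B* 67, 381–393.

Spliid, H. (1983). A fast estimation method for the vector autoregressive moving average model with exogenous variables. *J. Amer. Statist. Assoc.* 78, 843–849.

Wang, G., Zhu, K., Li, G. and Li, W. K. (2022). Hybrid quantile estimation for asymmetric power GARCH models. *J. Econometrics* 227, 264–284.

Xiao, Z. and Koenker, R. (2009). Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. *J. Amer. Statist. Assoc.* 104, 1696–1712.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2018). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. *J. R. Statist. Soc. B* 80, 975–993. Result numbers refer to the 2016 version, arXiv:1610.07453.

Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile autoregressive conditional heteroscedasticity. *J. R. Statist. Soc. B* 85, 1099–1127.
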